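# The Minimax Error of Backward Feature Elimination for Support Vector Machine Coefficients in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse support vector machine (SVM) is usually obtained either with an $L_1$ penalty or by repeatedly fitting the standard SVM and discarding the least useful feature. With $n$ observations and $p$ features, of which $q$ are relevant, the first method estimates the coefficients at the near-oracle rate $\sqrt{q\log p/n}$. We determine the best that the second can do when $n\log^3p=o(p)$. We optimize over all rules that score a feature from its own values, the labels, the Gram matrix and the features already discarded. In a well-conditioned Gaussian model, the minimax $L_2$ error of this class is of exact order $\min\{1,\sqrt{pq}/n\}$. Backward elimination therefore needs $\sqrt{pq}$ observations where the $L_1$-norm SVM needs $q\log p$, and the same threshold governs classification error. Under restricted eigenvalue conditions alone, no rule is consistent anywhere in this range, even with two relevant features of fixed strength. The proofs rest on a new stability theorem for Gram matrices whose columns are exposed adaptively.

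**Keywords:** error bound, feature selection, minimax rate, recursive feature elimination, rotational invariance, support vector machine, ultra-high dimension

## 1. Introduction

The standard $L_2$-norm SVM uses every feature it is given, and two remedies are common when most features are irrelevant. One is the $L_1$-norm SVM (Bradley and Mangasarian, 1998). The other is recursive feature elimination, or SVM-RFE (Guyon et al., 2002), which deletes the feature with the smallest absolute coefficient and refits. Backward elimination is often recommended because it judges each feature in the presence of the others. It should therefore keep features that are useless alone but useful in combination (Kohavi and John, 1997; Guyon and Elisseeff, 2003).

The theory of the two methods is unequally developed. Peng, Wang and Wu (2016) obtained the rate $\sqrt{q\log p/n}$ for the $L_1$-norm SVM coefficients under restricted eigenvalue conditions, motivated in part by the use of coefficients for feature ranking. Dasgupta, Goldberg and Kosorok (2019) proved that a risk-based version of RFE is consistent in fixed and moderately high dimension. Elesedy, Kanade and Teh (2020) analyzed the related method of iterative magnitude pruning in linear models. Fan and Lv (2008) noted that marginal screening can miss jointly relevant features. Each of these results concerns a particular procedure.

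Lower bounds for a whole class of procedures are known for rotation invariant learners, which include the $L_2$-norm SVM. Such learners need a sample size linear in $p$ even for sparse targets (Ng, 2004; Warmuth and Vishwanathan, 2005). Warmuth et al. (2024) and Ghosh et al. (2026) proved further lower bounds for noisy responses and sampled labels. These bounds do not apply to RFE, because deleting coordinates breaks the invariance. Indeed, one deletion step based on marginal scores already finds a single strong feature from $O(\log p)$ observations. To our knowledge, it has remained open whether some score, tuning method or schedule makes backward elimination competitive with the $L_1$ penalty.

We show that none does, and we find the exact cost. In a well-conditioned model, the factor $\log p$ in the squared error of the $L_1$-norm SVM must be replaced by $p/n$. The sample size needed is then $\sqrt{pq}$, the geometric mean of the oracle's $q$ and the $p$ needed without selection. When only restricted eigenvalues are controlled, the sample size must be linear in $p$ up to logarithms. Thus Ng's barrier extends, for coefficient estimation, to elimination procedures built on rotation invariant learners.

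Section 2 defines the class of rules. Section 3 gives the stability theorem and the minimax rate. Section 4 treats classification error and correlated features, and Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2. Backward elimination for the support vector machine

We observe independent copies $(Y_i,X_i)$, $i\le n$, of $(Y,X)\in\{-1,1\}\times\mathbb R^p$. Let $y\in\mathbb R^n$ be the label vector and $z_j\in\mathbb R^n$ the column of values of feature $j$. A set $S$ of features has Gram matrix $K_S=\sum_{j\in S}z_jz_j^T$. We write $\|\cdot\|$ for the Euclidean or operator norm. For $\beta=(\beta_0,\beta_-)$, put

$$\widehat L(\beta)=n^{-1}\sum_{i=1}^n\big(1-Y_i(\beta_0+X_i^T\beta_-)\big)_+ .$$

The $L_1$-norm SVM minimizes $\widehat L(\beta)+\lambda\|\beta_-\|_1$, and the $L_2$-norm SVM minimizes $\widehat L(\beta)+\lambda\|\beta_-\|^2$. When the latter is fitted on $S$, its coefficients are $z_j^T\alpha$, where the dual vector $\alpha$ is computed from $(K_S,y,\lambda)$. This suggests the following definition. To allow randomization, each feature carries an independent uniform tag $\xi_j\in[0,1]$.

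**Definition.** An *elimination rule* produces sets $S_p\supset S_{p-1}\supset\cdots$ with $|S_m|=m$. Given $S_m$, it chooses a score function $f_m:\mathbb R^n\times[0,1]\to[-\infty,\infty]$. The choice may depend, in any jointly measurable way, on

- the labels and an independent random seed;
- the Gram matrices $K_{S_p},\dots,K_{S_m}$;
- the columns and tags removed so far.

The rule removes the $j\in S_m$ with the smallest $f_m(z_j,\xi_j)$, breaking ties by the tags.

SVM-RFE has $f_m(z)=|z^T\alpha|$. Removing features in blocks amounts to keeping one score for several steps. Cross-validating $\lambda$ at each step, or averaging scores over bootstrap samples, uses only submatrices of $K_S$. Polynomial and Gaussian kernel matrices are functions of $K_S$, and refitting without feature $j$ uses $K_S-z_jz_j^T$. The class therefore also contains kernel RFE, the procedure of Dasgupta et al. (2019), and backward stepwise selection by the cross-validated error of any rotation invariant learner.

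## 3. An error bound for backward elimination in ultra-high dimension

### 3.1 Preliminaries

The target is the minimizer $\beta^*$ of $L(\beta)=E\widehat L(\beta)$, with active set $T=\{j\ge1:\beta_j^*\ne0\}$. We consider equally likely Gaussian classes,

$$X\mid Y\sim\mathcal N(Y\mu,\Sigma),\qquad \Sigma\succ0,\qquad \Delta^2=\mu^T\Sigma^{-1}\mu. \tag{1}$$

Let $\tilde c$ solve $\phi(\tilde c)/\Phi(\tilde c)=\Delta$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Then $\tilde c+\Delta>0$, and by Koo et al. (2008) and Peng et al. (2016, Appendix B),

$$\beta_0^*=0,\qquad \beta_-^*=\frac{\Sigma^{-1}\mu}{\Delta(\tilde c+\Delta)}. \tag{2}$$

Thus $\beta^*$ gives the Bayes rule, whose error is $\Phi(-\Delta)$.

### 3.2 Regularity conditions and a fact about the $L_1$-norm SVM

Fix $M\ge4$. Limits are taken as $p\to\infty$.

**(A1)** Model (1) holds with $1/M\le\Delta\le M$ and $|T|\le q$.

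**(A2)** $h^T\Sigma h\le M\|h\|^2$ if $\|h\|_0\le2(q+1)$, and $h^T\Sigma h\ge\|h\|^2/M$ if $\|h\|_1\le5\sqrt q\,\|h\|$.

**(A3)** $2\le q\le n$ and $n\log^3p=o(p)$.

Let $\mathcal P_q$ be the class of distributions satisfying (A1) and (A2). For fixed $\mu_1>0$ and $\rho\in(0,1)$, let $\mathcal Q_q$ be the class in which the first coordinate of $X$ is

$$X_1=\mu_1Y+\sum_{j=2}^p\theta_jX_j+\sqrt{1-\|\theta\|^2}\,\varepsilon,\qquad \|\theta\|_0\le q-1,\quad\|\theta\|\le\rho. \tag{3}$$

Here the coordinates $X_2,\dots,X_p$ and $\varepsilon$ are independent standard normal variables, independent of $Y$.

**Remark 1.** In (3), one feature responds to the label, and a few others explain part of its noise. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1-\rho,1+\rho]$, so $\mathcal Q_q\subset\mathcal P_q$ for large $M$. We have $\Delta=\mu_1/\sqrt{1-\|\theta\|^2}$. By (2), $\beta_-^*=\kappa(\|\theta\|^2)\,(1,-\theta)$ for a smooth positive function $\kappa$.

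Our benchmark is the Gaussian counterpart of the theorem of Peng et al. (2016). It is not new, and we include a short proof for completeness.

**Lemma 1** *There are constants $A,c,C$, depending only on $M$, such that the following holds on $\mathcal P_q$. If $q\log p\le cn$, the $L_1$-norm SVM with $\lambda=A\sqrt{\log p/n}$ satisfies $\|\widehat\beta-\beta^*\|\le C\sqrt{q\log p/n}$ with probability at least $1-2/p$.*

### 3.3 Stability of the elimination order

A rule is *run with shift* $\Theta$ if it receives $K_S+\Theta$ in place of $K_S$ at every step. On inputs where the rule is undefined, we let it use the zero score. The following stability theorem is the main tool.

**Lemma 2** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $n,N\ge2$ and $n\log^3N\le cN$. Fix the labels, and apply any elimination rule to $N$ independent $\mathcal N(0,I_n)$ columns together with finitely many nonrandom columns. Stop when $\lceil\eta N\rceil$ random columns remain. Let $\Pi_\Theta$ be the law of the list of removed indices under shift $\Theta$. Then, for all $a,b\in\mathbb R^n$,*

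$$d_{TV}\big(\Pi_{aa^T},\Pi_{bb^T}\big)\le C\,\frac{1+\|a-b\|\,\|a+b\|}{\sqrt N}.$$

The entries of the Gram matrix fluctuate on the scale $\sqrt N$, so one look at it cannot detect a smaller shift. An elimination rule sees much more. It learns most columns exactly and can subtract them. It also confines the survivors to an arbitrary measurable set, chosen after seeing the Gram matrix. Lemma 2 says that all this gains at most a constant factor.

We use the lemma to compare a relevant feature with an irrelevant one. Write $\|v\|_\Omega=\|\Omega^{-1/2}v\|$.

**Lemma 3** *Assume (A3), and fix $\eta\in(0,1)$. Let $\mathcal F$ be a $\sigma$-field that determines $y$ and a matrix $\Omega\succ0$. Given $\mathcal F$, let $\zeta_2,\dots,\zeta_p$ be i.i.d., let $z_l=z(\zeta_l)\sim\mathcal N(0,\Omega)$ for $l\ge2$, and let $z_1$ be a function of $\zeta_2,\dots,\zeta_q$. Fix $2\le j\le q$, and let $z_1'$ be that function with $\zeta_p$ in place of $\zeta_j$. Then, for large $p$, every rule and $m=\lceil\eta p\rceil$,*

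$$P(1,j\in S_m)\le\frac m{p-q}+\frac{C_\eta}{\sqrt p}\Big(1+E\big[\|z_1-z_1'\|_\Omega\|z_1+z_1'\|_\Omega\big]\Big).$$

### 3.4 The minimax rate

For a class $\mathcal P$, define

$$\mathfrak R(\mathcal P)=\inf\ \sup_{P\in\mathcal P}E\|\widehat\beta-\beta^*\|^2 .$$

The infimum is over all elimination rules and all estimators whose nonzero feature coefficients lie in $S_{\lceil p/2\rceil}$. The rule need only discard half of the features, and the final fit may be any function of the complete data.

**Theorem 4** *Under (A3),*

$$\mathfrak R(\mathcal Q_q)\asymp\min\Big\{1,\frac{pq}{n^2}\Big\},$$

*with constants depending only on $(\mu_1,\rho)$. When $pq\le n^2$, the rate is attained by a polynomial-time rule that eliminates down to $q$ features, followed by an unpenalized SVM projected onto a fixed ball.*

**Remark 2.** The lower bound is incurred while the first half of the features is being removed. No later step repairs it, including an $L_1$-norm SVM fitted to the survivors.

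## 4. Application to classification and to correlated features

### 4.1 What is lost in classification?

A poor estimate of $\beta^*$ might still classify well at some point on the elimination path. The next theorem excludes this. A *path classifier* is a linear classifier with any intercept and with weights $w_j=z_j^T\alpha\,I(j\in S_m)$, for some $m$ and some $\alpha\in\mathbb R^n$. Every SVM fitted during linear SVM-RFE is of this form.

**Theorem 5** *Assume (A3), and take $\theta_2=\dots=\theta_q=\rho/\sqrt{q-1}$ in (3). If $n=o(\sqrt{pq})$, then for every rule the smallest test error among all path classifiers is at least $\Phi(-\mu_1)-o_p(1)$. For any sequence $m=o(p)$, the same bound holds for all classifiers that use only the features in $S_m$.*

The value $\Phi(-\mu_1)$ is the error of the best single feature. For $\mu_1=0.5$ and $\rho=0.98$ it is about 31%, while the Bayes error is about 0.6%. The threshold is sharp, since the estimator of Theorem 4 approaches the Bayes error when $n/\sqrt{pq}\to\infty$. By Lemma 1, the $L_1$-norm SVM does so as soon as $n/(q\log p)\to\infty$.

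### 4.2 Inconsistency under restricted eigenvalue conditions

Lemma 1 holds on all of $\mathcal P_q$, where the irrelevant features may be correlated. Backward elimination has no such guarantee.

**Theorem 6** *Assume (A3), with $q\ge2$ fixed, and let $\eta\in(0,1)$. For every rule there is a distribution in $\mathcal P_q$ with $T=\{1,2\}$, and with both nonzero coefficients bounded away from zero by an absolute constant, such that*

$$P\big(T\subset S_{\lceil\eta p\rceil}\big)\le\eta+o(1).$$

*The $o(1)$ term is uniform over rules. Consequently $\mathfrak R(\mathcal P_q)\asymp1$.*

Keeping feature 1 and deleting the others at random would achieve the same probability.

**Remark 3.** The mean and covariance used in the proof are entrywise within $o(1)$ of those of (3) with $q=2$ and $\mu_1=\theta_2=2^{-1/2}$. Vanishing correlations thus raise the necessary sample size from $\sqrt p$ to at least the order $p/\log^3p$. The covariance is nearly of low rank, which (A2) permits.

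## 5. Conclusion and discussion

Better scores, kernels, tuning or schedules cannot close the gap between backward elimination and the $L_1$-norm SVM. The obstacle is that the surviving features interact only through their Gram matrix, in which the irrelevant features mask the relevant correlations.

The bounds are worst-case statements, and do not say that RFE fails when all relevant features have strong marginal effects. The rule attaining the rate in Theorem 4 is not SVM-RFE, whose own rate may be worse. Our class does not cover procedures that readmit features, compare survivors pairwise, or rescale individual columns using the data. The last category includes sample standardization and the reweighting method of Weston et al. (2003). We do not know the minimax rate over all well-conditioned covariance matrices. Theorem 4 gives a lower bound for it.

## Appendix A: Technical Proofs

Constants $c,C>0$ may change from line to line. Lemma 2 is proved in Appendix B.

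**Proof of Lemma 1.** The argument follows Peng et al. (2016) and van de Geer (2008). Put $v=\Sigma^{1/2}\beta_-$. The risk $L$ depends only on $\beta_0$, the component of $v$ along $\Sigma^{-1/2}\mu$, and the norm of the remaining component. It is therefore the risk of a two-feature problem with identity covariance. The Hessian of that problem at its minimizer is $\phi(\tilde c)(\tilde c+\Delta)\,\mathrm{diag}(1,(\tilde c+\Delta)^2,1)$ (Peng et al., 2016, equation (30)). Convexity and compactness of the range of $\Delta$ give

$$L(\beta^*+h)-L(\beta^*)\ge c\min\{1,\,h_0^2+h_-^T\Sigma h_-\}. \tag{4}$$

The subgradient of $\widehat L$ at $\beta^*$ is an average of centered vectors with sub-Gaussian coordinates. For large $A$, its sup-norm is at most $\lambda/2$ with probability at least $1-1/p$. On this event, every $h$ that does not increase the penalized objective satisfies $\|h_{T^c}\|_1\le3\|h_T\|_1+|h_0|$, and hence $\|h\|_1\le6\sqrt q\|h\|$. It also satisfies $h_0^2+h_-^T\Sigma h_-\ge c\|h\|^2$. This follows from (A2) if $|h_0|\le\|h_-\|$, and is immediate otherwise.

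Let $Z$ be the supremum of $|(\widehat L-L)(\beta^*+h)-(\widehat L-L)(\beta^*)|$ over $\|h\|_1\le B$. With independent random signs $\epsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $t>0$,

$$Ee^{tZ}\le E\exp\Big(4tB\Big\|n^{-1}\sum_i\epsilon_i(1,X_i)\Big\|_\infty\Big)\le2(p+1)e^{Ct^2B^2/n}.$$

So $Z\le CB\sqrt{\log p/n}$ with probability at least $1-1/p$. Take $B=6\sqrt q\,\delta$ with $\delta\le1$. If $\|\widehat\beta-\beta^*\|>\delta$, convexity provides an $h$ as above with $\|h\|=\delta$. Then (4) gives $c\delta^2\le C\delta\sqrt{q\log p/n}$, which fails when $\delta$ is a large multiple of $\sqrt{q\log p/n}$. ∎

The same proof covers the unpenalized SVM on a fixed set of $q$ features, with the population minimizer on that set as target, because $\|h\|_1\le\sqrt{q+1}\,\|h\|$ is then automatic.

**Proof of Lemma 3.** Condition on $\mathcal F$. A rule composed with a fixed linear map of the columns is again a rule, so we may take $\Omega=I$.

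Run the rule on columns $2,\dots,p$ with shift $z_1z_1^T$, and let $\pi_l$ be the probability that $l$ survives $p-m$ removals. This run agrees with the original one for as long as feature 1 survives there. Hence $P(1,j\in S_m)\le\pi_j$. Columns $q+1,\dots,p$ are exchangeable, so $\pi_p\le m/(p-q)$.

Exchanging $(\zeta_j,\xi_j)$ and $(\zeta_p,\xi_p)$ shows that $\pi_p$ is also the probability that $j$ survives under the shift $z_1'z_1'^T$. Now condition on $\zeta_2,\dots,\zeta_q,\zeta_p$, leaving $N=p-q-1$ random columns. For large $p$, more than $\lceil\eta N/2\rceil$ of them remain after $p-m$ removals. Lemma 2, with $\eta/2$, $a=z_1$ and $b=z_1'$, bounds the difference between the two conditional survival probabilities of $j$. Taking expectations completes the proof. ∎

**Proof of Theorem 4.** *Lower bound.* Take $\theta_2=\dots=\theta_q=t$. Apply Lemma 3 with $\zeta_l=z_l$, $\Omega=I$, and $\mathcal F$ generated by the labels and the errors $\varepsilon$. Since $z_1-z_1'=t(z_j-z_p)$,

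$$P\big(1,j\in S_{\lceil\eta p\rceil}\big)\le\eta+o(1)+C_\eta\,tn/\sqrt p. \tag{5}$$

Choose $\eta=1/2$ and $t=\min\{\rho/\sqrt{q-1},\,c\sqrt p/n\}$, with $c$ so small that the right side is at most $3/4$. Since $(q-1)t^2\le1$, Remark 1 gives

$$\|\widehat\beta-\beta^*\|^2\ge c\,t^2\sum_{j=2}^qI\big(\{1,j\}\not\subset S_{\lceil p/2\rceil}\big).$$

The expectation is at least $c(q-1)t^2/4$, which has the required order.

*Upper bound.* If $pq>n^2$, use $\widehat\beta=0$. Otherwise $n\ge\sqrt p$, and we eliminate in rounds with geometric budgets, an idea used in median elimination (Even-Dar et al., 2006).

Let $k_*$ be the least integer with $4^{k_*}\ge\log p$. For $k\le k_*$, take disjoint batches of $n_k=\lfloor2^{-k-1}n\rfloor$ observations, and put $m_k=\lceil16^{1-k}p\rceil$. By (A3), $m_k\ge p/\log^2p\ge32n$. Round $k$ starts with $m_k$ features and keeps one score until $m_{k+1}$ remain. The last round continues until $q$ remain.

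In round $k$, restrict $y$, the columns and the Gram matrix $K$ of the starting features to batch $k$. Let $P_\perp$ project onto $y^\perp$, and set

$$v(z)=P_\perp(K-zz^T)y,\qquad W(z)=z^Tv(z)/\|v(z)\|.$$

The score is $+\infty$ if $|z^Ty|\ge n_k^{3/4}$, and $|W(z)|$ otherwise. Outside an event of probability $1/p$, feature 1 and no other has infinite score in every round.

Fix $j$ with $\theta_j\ne0$, and put $t=|\theta_j|n/\sqrt p$. Condition on the labels and on earlier rounds that kept 1 and $j$. For an irrelevant feature $l$, $z_l$ is independent of $v(z_l)$, so $W(z_l)$ is standard normal.

The vector $a=(z_i^Ty/\sqrt{n_k})_i$, indexed by the starting features, is independent of the projections $P_\perp z_i$. Given $a$, the coordinates of $(P_\perp z_j,v(z_j))$ in an orthonormal basis of $y^\perp$ are i.i.d. centered normal pairs. Since $\|\Sigma\|\le2$, their correlation $r$ satisfies $|r|\ge|\theta_ja_1|/(\sqrt2\|a\|)$. Hence $W(z_j)$ has the law of

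$$r\chi_{n_k-1}+\sqrt{1-r^2}\,G,$$

where $\chi_{n_k-1}$ is a chi variable and $G$ is an independent standard normal variable.

Except with probability $Ce^{-cn_k}$, we have $a_1\ge\mu_1\sqrt{n_k}/2$, $\|a\|^2\le Cm_k$ and $\chi_{n_k-1}\ge\sqrt{n_k}/2$. Then $|r|\chi_{n_k-1}\ge2t_k$, where $t_k=c2^kt$. Therefore

$$P(|W(z_j)|\le t_k)\le2e^{-t_k^2/2}+Ce^{-cn_k}.$$

The expected number of irrelevant features with $|W(z_l)|\ge t_k$ is at most $2m_ke^{-t_k^2/2}$. For $k<k_*$, this number exceeds $m_{k+1}-q\ge m_k/32$ with probability at most $64e^{-t_k^2/2}$. In the last round it is nonzero with probability at most $\min\{1,2p^{1-ct^2}\}$. Summing over rounds gives

$$P(\{1,j\}\not\subset S_q)\le Ce^{-ct^2}+2/p,$$

the bound being trivial for bounded $t$. Since $t^2e^{-ct^2}$ is bounded, $E\sum_{j\notin S_q}\theta_j^2\le Cpq/n^2$.

Fit the SVM on $S_q$ with the unused observations, and project it onto a centered ball containing all possible $\beta^*$. If $1\in S_q$, the selected features follow (3) with $\theta$ restricted to $S_q$. By Remark 1, their population minimizer is within squared distance $C\sum_{j\notin S_q}\theta_j^2$ of $\beta^*$. By the note after the proof of Lemma 1, the fit and the exceptional events add at most $C(q\log p/n+1/p)\le Cpq/n^2$ to the mean squared error. ∎

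**Proof of Theorem 5.** Fix a small $\eta>0$, and put $S=S_{\lceil\eta p\rceil}$. By (5), $E[I(1\in S)\|\theta_S\|^2]\le\eta+o(1)$. A classifier using only $S$ has error $1/2$ if $1\notin S$, and at least $\Phi(-\mu_1/\sqrt{1-\|\theta_S\|^2})$ otherwise. By Markov's inequality, with probability at least $1-\sqrt\eta-o(1)$ all such classifiers have error at least $\Phi(-\mu_1/(1-\sqrt\eta)^{1/2})$.

It remains to treat path classifiers with $m\ge\eta p$. By the argument for (D2) in Appendix B, with probability tending to one, every $\alpha$ has $|z_l^T\alpha|\ge c_\eta\|\alpha\|$ for all but $\eta p/2$ irrelevant features. Thus $w^T\Sigma w\ge c_\eta p\|\alpha\|^2$, while $|w^T\mu|\le\mu_1\|z_1\|\|\alpha\|$. The error of every such classifier is at least $\Phi(-C_\eta\|z_1\|/\sqrt p)=1/2-o_p(1)$. Now let $\eta\to0$. ∎

**Proof of Theorem 6.** We choose the distribution at random. Let $r=\lceil\log^2p\rceil$ and $\sigma=1/p$, and fix a unit vector $e\in\mathbb R^r$. Draw $u_2,\dots,u_p$ independently from $\mathcal N(0,I_r/r)$. Set

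$$u_1=(e+u_2)/\sqrt2,\qquad U=(u_1,\dots,u_p),\qquad b=(\sqrt2,-1,0,\dots,0)^T,$$

$$\Sigma=U^TU+\sigma^2I,\qquad \mu=\Sigma b.$$

Then $Ub=e$ and $\Delta^2=1+3\sigma^2$. By (2), $\beta_-^*$ equals $b$ times a factor converging to a positive constant.

Since $r/\log p\to\infty$, a union bound shows that $\Sigma$ is entrywise within $o_p(1)$ of the matrix with unit diagonal whose only other nonzero entries are $2^{-1/2}$ in positions $(1,2)$ and $(2,1)$. That matrix has eigenvalues in $[0.29,1.71]$. As $q$ is fixed, the distribution lies in $\mathcal P_q$ with probability tending to one.

We can write $X=U^Tf+\sigma\varepsilon$, where, given $Y$, the vectors $f\sim\mathcal N(Ye,I_r)$ and $\varepsilon\sim\mathcal N(Y\sigma b,I_p)$ are independent. Their laws do not involve $U$. Setting the mean of $\varepsilon$ to zero changes the law of the sample by at most $\sigma\sqrt{3n}=o(1)$ in total variation. After this change,

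$$z_l=Fu_l+\sigma\varepsilon_l,$$

where $F$ is the $n\times r$ matrix of factors and the $\varepsilon_l$ are independent $\mathcal N(0,I_n)$ vectors.

Apply Lemma 3 with $q=j=2$, $\mathcal F$ generated by $(y,F,\varepsilon_1)$, $\zeta_l=(u_l,\varepsilon_l)$ and $\Omega=FF^T/r+\sigma^2I$. Since $\|\Omega^{-1/2}F\|\le\sqrt r$ and $\|\sigma\Omega^{-1/2}\|\le1$,

$$E\big[\|z_1-z_1'\|_\Omega\|z_1+z_1'\|_\Omega\big]\le C\sqrt r(\sqrt r+\sqrt n)=o(\sqrt p).$$

The probability of $T\subset S_{\lceil\eta p\rceil}$, averaged over $U$, is therefore at most $\eta+o(1)$. Some $U$ giving a member of $\mathcal P_q$ satisfies the same bound. Taking $\eta=1/2$ yields $\mathfrak R(\mathcal P_q)\ge c$. The zero estimator gives the upper bound, since $\|\beta^*\|^2\le M\beta_-^{*T}\Sigma\beta_-^*\le C$. ∎

## Appendix B: Proof of Lemma 2

The proof has two parts. The record of a run confines the survivors to a product set, as a transcript does in communication complexity (Bar-Yossef et al., 2004). We then need a smoothness bound for the Gram matrix on that set. The bound must hold pointwise, because the set depends on the observed Gram matrix.

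Constants depend only on $\eta$. A constant $\tau=\tau(\eta)\ge1$ is specified in Section B.4, independently of the others. The constant $c$ in the hypothesis $n\log^3N\le cN$ is chosen last.

### B.1 Reduction to one row

Choose coordinates in which $a-b$ is parallel to the first basis vector. Then $aa^T-bb^T$ vanishes outside its first row and column. Let $2\vartheta$ be its first column, so that $\|\vartheta\|\le\|a-b\|\|a+b\|$. Define

$$\Theta_t=\tfrac12(aa^T+bb^T)+\tfrac t2(aa^T-bb^T),\qquad t\in\{-1,0,1\}.$$

Write the random columns as $z_l=(\omega_l,g_l)\in\mathbb R\times\mathbb R^{n-1}$. Condition on the $g_l$, the tags and the seed. The initial matrix supplied under shift $\Theta_t$ is then a fixed function of

$$V_t=\sum_{l=1}^N\psi_l(\omega_l)+t\vartheta,\qquad \psi_l(\omega)=(\omega^2,\omega g_l)\in\mathbb R^n.$$

Later matrices are obtained by subtracting the outer products of the removed columns.

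For $s=(s_0,s_-)\in\mathbb R^n$, put $\Gamma_ls=(s_0,g_l^Ts_-)\in\mathbb R^2$. With probability at least $1-C/N$, the following hold for all $s$.

**(D1)** $\sum_{l\in B}\|\Gamma_ls\|^2\le C\min\{N,\,n+|B|\log N\}\|s\|^2$ for every set $B$.

**(D2)** At most $\delta N$ indices have $\|\Gamma_ls\|<c_\delta\|s\|$, for each of the finitely many constants $\delta$ used below.

For (D1), a $k\times n$ standard Gaussian matrix has norm above $\sqrt k+\sqrt n+x$ with probability at most $e^{-x^2/2}$. Apply this to the full set with $x=\sqrt N$, and to all sets of size $k$ with $x^2=6k\log N$. For (D2), the event in question restricts $g_l$ to a slab, whose probability is at most $\delta/2$ for small $c_\delta$. Slabs have VC dimension $O(n)$, so their empirical frequencies are uniformly within $\delta/2$ of their probabilities, except with probability $e^{-cN}$. We now assume (D1) and (D2).

### B.2 Fourier estimates

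Let $\gamma$ be the standard normal law. For a signed measure $\nu$ on $\mathbb R$ and $x\in\mathbb R^2$, put $\widehat\nu(x)=\int e^{i(x_1\omega^2+x_2\omega)}\nu(d\omega)$. Direct calculation gives

$$|\widehat\gamma(x)|=(1+4x_1^2)^{-1/4}\exp\Big(-\frac{x_2^2}{2(1+4x_1^2)}\Big)\le2(1+\|x\|)^{-1/2}.$$

We repeatedly use that a Euclidean unit ball has volume at most 6.

First, for any fixed $\delta>0$, if $|J|\ge\delta N$ and $|\nu_l|\le\gamma$, then

$$\int\prod_{l\in J}|\widehat\nu_l(\Gamma_ls)|\,ds\le3^{|J|}. \tag{6}$$

To prove this, split $J$ into two nearly equal halves. For either half $J'$, (D2) gives

$$\int\prod_{J'}|\widehat\gamma(\Gamma_ls)|\,ds\le2^{|J'|}\int(1+c\|s\|)^{-n-1}ds\le6c^{-n}2^{|J'|}\le3^{|J'|}.$$

Under the map $\sum_{J'}\psi_l$, the image of $\bigotimes\nu_l$ is dominated in absolute value by that of $\bigotimes\gamma$. Plancherel's theorem and $|\widehat\gamma|\le1$ therefore give $\int\prod_{J'}|\widehat\nu_l(\Gamma_ls)|^2ds\le3^{|J'|}$. The Cauchy–Schwarz inequality yields (6).

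Call a probability measure $\nu$ *diffuse* if it is supported on $[-\tau,\tau]$ and $\nu\le\tau\gamma$. Every diffuse measure satisfies

$$|\widehat\nu(x)|\le\exp(-c\min\{1,\|x\|^2\}). \tag{7}$$

Indeed, domination of the threefold convolutions gives $\int|\widehat\nu|^6\le\tau^6\int|\widehat\gamma|^6\le C$. Put $d(x)=1-|\widehat\nu(x)|^2$. The inequality $1-\cos ju\le j^2(1-\cos u)$ gives $d(jx)\le j^2d(x)$ for integers $j$. If $\|x\|\ge1$, then $|\widehat\nu|^2\ge1/2$ at the points $jx$ with $0\le j\le(2d(x))^{-1/2}$. Since $\widehat\nu$ is $2\tau^2$-Lipschitz, $|\widehat\nu|\ge1/2$ on disjoint discs of fixed radius around these points. The integral bound forces $d(x)\ge c$. For $0<\|x\|<1$, take $j=\lceil1/\|x\|\rceil$ to obtain $d(x)\ge c\|x\|^2$. This proves (7).

Finally, suppose that $|J|\ge\eta N/5$ and the $\nu_l$ are diffuse. Set aside $\lceil\delta N\rceil\le\eta N/10$ indices. By (7) and (D2), the product of $|\widehat\nu_l(\Gamma_ls)|$ over the others is at most $e^{-2c_1N\min\{1,\|s\|^2\}}$, with $c_1$ independent of $\delta$. By (6), the product over the indices set aside has integral at most $(3\tau)^{\lceil\delta N\rceil}\le e^{c_1N}$ for small $\delta$. Treating $\|s\|\le1$ and $\|s\|>1$ separately gives

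$$\int_{\|s\|\ge r}\prod_{l\in J}|\widehat\nu_l(\Gamma_ls)|\,ds\le7e^{-c_1Nr^2},\qquad0\le r\le1. \tag{8}$$

In particular, $\sum_J\psi_l(\omega_l)$ has a continuous density bounded by 7 when the $\omega_l\sim\nu_l$ are independent.

### B.3 A pointwise inequality for the density

Symmetrization will turn the characteristic function into a product of cosines, which is positive where most of its mass lies. Such products also appear in Fourier methods for discrepancy (Hoberg and Rothvoss, 2019).

**Lemma 7** *Let $N\ge3$, and let $D_l\in\mathbb R^n$ be at most $N$ vectors with $\sum_lD_lD_l^T\succeq\alpha I$, where $\alpha>0$. Suppose that $B(s)=\{l:|s^TD_l|\ge\pi/2\}$ has at most $k_0$ elements whenever $\|s\|\le R$. Suppose also that $\|\sum_{l\in B}D_lD_l^T\|\le\alpha/(16\log N)$ whenever $|B|\le k_0$. Put*

$$\mathcal I(u)=\int_{\|s\|\le R}\cos(s^Tu)\prod_l\cos(s^TD_l)\,ds.$$

*If $\epsilon=\|u\|^2/\alpha+2/N\le1$, then $\mathcal I(u)\ge(1-\epsilon)\mathcal I(0)$.*

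**Proof.** Let $c_+(x)=\cos x\cdot I(|x|<\pi/2)$. For $|B|\le k_0$, let $Z_B$ be the integral of $\prod_{l\notin B}c_+(s^TD_l)$ over the ball, and let $m_B$ be the corresponding probability measure.

The inequality of Brascamp and Lieb (1976) implies that a density $e^{-\Psi}$ on a convex set with $\nabla^2\Psi\succeq\alpha'I$ has covariance at most $I/\alpha'$. Since $-(\log\cos)''\ge1$, this applies with $\alpha'=\alpha/2$ to $m_B$ and to its exponential tilts. As $m_B$ is symmetric, we obtain, for $x\ge0$,

$$E_{m_B}(s^Tv)^2\le2\|v\|^2/\alpha,\qquad m_B(s^Tv\ge x)\le e^{-\alpha x^2/(4\|v\|^2)}.$$

For $l\in B$, the first bound and $c_+(x)\ge1-x^2/2$ give $Z_{B\setminus\{l\}}\ge Z_B/2$. Hence $Z_B\le2^{|B|}Z_\emptyset$.

If $B(s)=B\ne\emptyset$, some signed sum $v=\sum_{l\in B}\pm D_l$ has $s^Tv\ge|B|$. Each such sum has $\|v\|^2\le|B|\alpha/(16\log N)$. The second bound gives $m_B\{B(s)=B\}\le2^{|B|}N^{-4|B|}$. The region where $B(s)\ne\emptyset$ therefore contributes at most

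$$Z_\emptyset\sum_{j\ge1}N^j4^jN^{-4j}\le Z_\emptyset/N$$

in absolute value to either integral. Thus $\mathcal I(0)\le Z_\emptyset(1+1/N)$ and $\mathcal I(u)\ge Z_\emptyset(1-\|u\|^2/\alpha-1/N)$, which implies the claim. ∎

**Lemma 8** *Let $|H|\ge\eta N/2$, and let $\omega_l$, $l\in H$, be independent with diffuse laws. The continuous density $h$ of $W=\sum_H\psi_l(\omega_l)$ satisfies, for all $x,u\in\mathbb R^n$,*

$$\sqrt{h(x+u)h(x-u)}\ge\Big(1-C\frac{1+\|u\|^2}N\Big)h(x)-N^{-5n}.$$

**Proof.** Take independent copies $\omega_l'$, with corresponding sum $W'$. Put $\overline W=(W+W')/2$ and $D_l=(\psi_l(\omega_l)-\psi_l(\omega_l'))/2$. The pair $(\overline W,\sum D_l)$ has density $2^nh(x+u)h(x-u)$. For a bounded probability density $\varphi$, set

$$Q(u)=2^n\int\varphi(x)h(x+u)h(x-u)\,dx.$$

Exchanging $\omega_l$ and $\omega_l'$ preserves $\overline W$ and changes the sign of $D_l$. Hence

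$$\widehat Q(s)=E\Big[\varphi(\overline W)\prod_{l\in H}\cos(s^TD_l)\Big].$$

The formula for the Fourier transform of a product also gives $|\widehat Q|\le|\widehat h|*|\widehat h|$. Take $R^2=An\log N/N\le1$, with $A$ a large constant. By (8),

$$\int_{\|s\|>R}|\widehat Q|\le98e^{-c_1NR^2/4}\le N^{-11n}.$$

Fourier inversion now yields, for every $u$,

$$\big|(2\pi)^nQ(u)-E[\varphi(\overline W)\mathcal I(u)]\big|\le N^{-11n}. \tag{9}$$

We check the hypotheses of Lemma 7. Split $H$ into nearly equal halves $H_1,H_2$. We have $|s^TD_l|\le C\|\Gamma_ls\|$, and (7) implies $E(s^TD_l)^2\ge c\|\Gamma_ls\|^2$. For a fixed unit vector $s$, (D2) therefore provides $cN$ indices in $H_1$ with $P(|s^TD_l|\ge c)\ge c$. By Hoeffding's inequality, $\sum_{H_1}(s^TD_l)^2\ge4c_2N$ except with probability $e^{-cN}$. By (D1), the square root of this sum is $C\sqrt N$-Lipschitz in $s$. A net of $C^n$ points shows that the event

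$$\mathcal E=\Big\{\sum_{H_1}D_lD_l^T\succeq c_2NI\Big\}$$

has probability at least $1-e^{-cN}$.

By (D1), we may take $k_0=CNR^2\le Cn\log N$. For $|B|\le k_0$,

$$\Big\|\sum_BD_lD_l^T\Big\|\le Cn\log^2N\le\frac{c_2N}{16\log N}.$$

So Lemma 7 applies on $\mathcal E$ with $\alpha=c_2N$.

Given the variables indexed by $H_1$, the density of $\overline W$ is at most $7\cdot2^n$, by (8) for $H_2$. Since $|\mathcal I|\le6$, the complement of $\mathcal E$ contributes at most $42\cdot2^ne^{-cN}\le N^{-11n}$ to the expectation in (9), uniformly in $\varphi$. If $\epsilon=\|u\|^2/(c_2N)+2/N\le1$, it follows that

$$Q(u)\ge(1-\epsilon)Q(0)-4N^{-11n}.$$

Letting $\varphi$ concentrate at $x$ gives $h(x+u)h(x-u)\ge(1-\epsilon)h(x)^2-N^{-10n}$. Taking square roots proves the lemma. For $\epsilon>1$ the claim is trivial. ∎

### B.4 The record of a run

For any $v\in\mathbb R^n$ and $\omega\in\mathbb R^N$, run the rule as if $V_t$ were equal to $v$. Consider a possible removal list $\pi$, leaving a set $S$ of random columns. All scores along $\pi$ are determined by $v$ and $\omega_{S^c}$. A column $l\in S$ outranks the removed column at every step exactly when $\omega_l$ lies in a measurable set determined by $(\pi,v,\omega_{S^c})$. Let $A_l$ be the intersection of that set with $[-\tau,\tau]$, and define

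$$H=\{l\in S:\omega_l\in A_l,\ \gamma(A_l)\ge1/\tau\}.$$

The indicator that the run produces a given pair $(\pi,H)$ has the form

$$\chi_{\pi,H}(v,\omega_{H^c})\prod_{l\in H}I(\omega_l\in A_l). \tag{10}$$

When $\chi_{\pi,H}=1$, the measures $\gamma(\cdot\mid A_l)$, $l\in H$, are diffuse.

*The set $H$ is large.* We claim that the actual run with shift $\Theta_0$ satisfies

$$P\big(|H|\ge\eta N/2,\ \|V_0\|\le N^3\big)\ge1-C/N. \tag{11}$$

By (D1), $E\|V_0\|\le CN^{3/2}$, which handles the norm. Choose $\tau$ with $\gamma(|\omega|>\tau)\le\eta/8$. Except with probability $e^{-cN}$, at most $\eta N/4$ indices have $|\omega_l|>\tau$. If nevertheless $|H|<\eta N/2$, there are disjoint sets $J_1,J_2$ of survivors, each of size $k=\lfloor\eta N/8\rfloor$, on which $\omega_l\in A_l$ and $\gamma(A_l)<1/\tau$.

Fix $J_1,J_2$, and exempt their members from removal. This changes nothing on the event that they all survive. In the modified run, the sets $A_l$ depend only on $v$ and the coordinates outside $J_1\cup J_2$. Given all coordinates outside $J_2$, the density of $V_0$ is at most $3^k$, by (6). Using this bound and then integrating over $\omega_{J_1}$ and $\|v\|\le N^3$, we find that the event has probability at most $6N^{3n}(3/\tau)^k$. There are at most $3^N$ pairs $(J_1,J_2)$. Taking $\tau$ large in terms of $\eta$ proves (11).

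*The density of the record.* Fix $H$ with $|H|\ge\eta N/2$, and put $V=w+\sum_H\psi_l(\omega_l)$ for a fixed $w$. Let $F$ be bounded with bounded support, and let $f_l(v,\omega)$ be bounded and jointly measurable. Then

$$E\Big[F(V)\prod_{l\in H}f_l(V,\omega_l)\Big]=\int F(v)\,h_v(v-w)\,dv, \tag{12}$$

where $h_v$ is the continuous density of the image of $\bigotimes_Hf_l(v,\cdot)\gamma$ under $\sum_H\psi_l$.

The identity is immediate if each $f_l$ is a function of $v$ times a function of $\omega$. Both sides are linear in each $f_l$ and continuous under bounded pointwise convergence. For the right side, this follows from Fourier inversion and dominated convergence, using (6) for $H\setminus\{l\}$. The monotone class theorem, applied to one factor at a time, proves (12).

Apply (12) to (10), with $\omega_{H^c}$ held fixed. On $\{|H|\ge\eta N/2\}$, the record $(V_t,\pi,H,\omega_{H^c})$ under shift $\Theta_t$ has density $h(x-t\vartheta)$ with respect to

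$$d\mathcal M=\chi_{\pi,H}(v,\omega_{H^c})\prod_{l\in H}\gamma(A_l)\ \gamma^{\otimes H^c}(d\omega_{H^c})\,dv,$$

with counting measure on $(\pi,H)$. Here $x=v-\sum_{l\notin H}\psi_l(\omega_l)$, and $h$ is the density of Lemma 8 for the laws $\gamma(\cdot\mid A_l)$. None of $\mathcal M$, $x$ and $h$ depends on $t$. By (10), for each fixed $v$ the total mass of the remaining variables is at most one.

*Conclusion.* By Lemma 8 and (11), the Hellinger affinity between the records under $\Theta_1$ and $\Theta_{-1}$ is at least

$$\int_{\|v\|\le N^3}\sqrt{h(x-\vartheta)h(x+\vartheta)}\,d\mathcal M\ \ge\ 1-C\,\frac{1+\|\vartheta\|^2}N-6N^{3n}N^{-5n}.$$

Two laws with affinity $\mathcal A$ are within $\sqrt{2(1-\mathcal A)}$ in total variation. The conditional laws of $\pi$ are therefore within $C(1+\|\vartheta\|)/\sqrt N$. Averaging over the conditioning, and adding $C/N$ for the failure of (D1) or (D2), proves Lemma 2. ∎
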